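# Approximating Reachability in Posterior-Deterministic POMDPs by Rounding Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observable Markov decision process (POMDP) is posterior-deterministic when a state, an action and an observation leave at most one possibility for the next state. Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove proved that the reachability value of such a POMDP can be approximated to any precision, in triply exponential time. We give a short elementary proof of their theorem, which also lowers the running time to a single exponential.

We represent a belief by $N$ tokens placed on the states, and round down after every Bayesian update. An inequality on the square roots of the token counts shows that only $O(\sqrt N)$ tokens are lost in expectation, however long the run lasts. The value can therefore be approximated by one linear program.

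## 1. Introduction

In a partially observable Markov decision process (POMDP), an agent controls a finite stochastic system without seeing its state [Åst65, KLC98]. What the agent knows is summarised by its *belief*, the conditional distribution of the state given the past actions and observations. The *reachability value* is the supremum, over all strategies, of the probability of visiting a target state. Madani, Hanks and Condon [MHC03] showed that no algorithm approximates this value for all POMDPs, so positive results require a restriction on the model.

*Posterior-deterministic POMDPs*, introduced by Fijalkow, Ghosh, Kniazev, Pérez and Vandenhove [FGK+26], are those in which an agent who knows the state can deduce the next state from the action and the observation. These authors approximate the value in triply exponential time, by unfolding beliefs into a tree with special split, exit and cut rules. To justify the rules, they develop a theory of end components over belief supports and use martingale convergence. A separate rank argument shows that the unfolding converges.

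*Multiple-environment MDPs* [RS14] with a prior form a subclass in which the hidden part of the state is constant. Bordais and Raskin [BR26] approximate their value, even for parity objectives, in exponential space. They adapt Hoeffding's inequality to show that, after many steps that distinguish environments, some environment has probably become negligible. They then discard it and recurse. They also reduce Dirac-preserving POMDPs, essentially the class considered here, to this model at an exponential cost. This gives a second route to approximability.

*Grid approximations* replace the set of beliefs by a finite subset. They go back at least to Lovejoy [Lov91], and are used in planning [BG09] and in verification [BJKQ20]. In particular, belief clipping [BKQ22] obtains lower bounds by removing probability mass from a belief until it matches a grid point. For undiscounted objectives, the difficulty is that the error made in one step may be repeated arbitrarily often.

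We show that, in a posterior-deterministic POMDP, rounding down to a fixed grid has a small total error. This gives the theorem of [FGK+26] with a better complexity bound.

> **Main theorem.** The reachability value of a posterior-deterministic POMDP can be approximated within any given $\varepsilon>0$ in exponential time.

The proof represents a belief by a vector $x$ of token counts and follows the potential $\sum_q\sqrt{x(q)}$, which never increases in expectation. If all occupied states produce the same distribution of observations, the update moves whole piles of tokens and rounding loses nothing. Otherwise, rounding loses less than one token per state, and the expected potential drops by an amount bounded below independently of $N$. As the potential starts at $O(\sqrt N)$, only a vanishing fraction of the $N$ tokens is lost. The argument needs no end components, martingale convergence, concentration bounds, or induction on supports.

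Several ingredients come from earlier work. The mass-preserving update and the removal of small probabilities appear in [FGK+26]. The separation of steps that distinguish hidden states from steps that do not comes from [RS14], and counting the former is central to [BR26]. Chatterjee et al. [CCK+20] showed that another concave potential, the entropy, does not increase in expectation in multiple-environment MDPs. Comparing distributions through square roots is classical [Bha43, Kak48]. Our contribution is the observation that, on integer vectors, the decrease of the square-root potential pays for the whole rounding error. The only non-elementary result we use is that linear programs with rational coefficients can be solved exactly in time polynomial in their bit size [Kha79].

Section 2 recalls basic facts about values, and Section 3 states the theorem precisely. Section 4 presents the algorithm and the key inequality. Section 5 derives the theorem from this inequality, which is proved in Section 6.

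## 2. Preliminaries

**POMDPs and strategies.** A POMDP $\mathcal P=(Q,A,O,T)$ consists of non-empty finite sets of states, actions and observations, and a map $T\colon Q\times A\to\mathrm{Dist}(O\times Q)$. Playing $a$ in $q$ produces observation $o$ and next state $q'$ with probability $T(o,q'\mid q,a)$. We put $T(o\mid q,a)=\sum_{q'}T(o,q'\mid q,a)$ and $n=|Q|$.

A *strategy* is a map $\pi\colon(A\times O)^*\to\mathrm{Dist}(A)$. Together with an initial state $q$, it defines a probability measure $\mathbb P_q^\pi$ on runs $q_0a_1o_1q_1a_2o_2\cdots$.

**Weightings and beliefs.** A *weighting* is a vector $x\in\mathbb R_{\ge0}^Q$. We write $x(S)=\sum_{q\in S}x(q)$ for $S\subseteq Q$, and call $\|x\|=x(Q)$ the *mass* of $x$. A *belief* is a weighting of mass $1$. The order $\le$ and the rounding $\lfloor x\rfloor$ are taken coordinatewise.

For $x\ne0$, the probability of observing $o$ after $a$, and the updated weighting, are
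$$
p(o\mid x,a)=\frac1{\|x\|}\sum_q x(q)\,T(o\mid q,a),
\qquad
x_{a,o}(q')=\frac{\sum_q x(q)\,T(o,q'\mid q,a)}{p(o\mid x,a)} .
$$
This is Bayes' rule, scaled so that $\|x_{a,o}\|=\|x\|$. The update is defined when $p(o\mid x,a)>0$, and sums involving $x_{a,o}$ range over these observations only. For $x=0$, such sums are empty.

**Assumption.** We assume that the states of the target set $F\subseteq Q$ are absorbing. To ensure this, fix an observation $o_0$ and replace $T(q,a)$ by the point mass at $(o_0,q)$ for all $q\in F$ and $a\in A$. Runs are unaffected up to their first visit to $F$, so every strategy reaches $F$ with the same probability as before.

**Value of a POMDP.** For a weighting $x$ and $k\in\mathbb N$, let
$$
\mathrm{Val}(x)=\sup_\pi\sum_q x(q)\,\mathbb P_q^\pi(\exists i,\ q_i\in F),
\qquad
\mathrm{Val}_k(x)=\sup_\pi\sum_q x(q)\,\mathbb P_q^\pi(q_k\in F).
$$
For a belief $b$, the number $\mathrm{Val}(b)$ is the reachability value. The following facts are standard and hold in every POMDP with absorbing targets.

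**Lemma 2.1.** *Let $y\le x$ be weightings and let $\lambda\ge0$.*

1. *We have $\mathrm{Val}(\lambda x)=\lambda\mathrm{Val}(x)$ and $\mathrm{Val}(y)\le\mathrm{Val}(x)\le\mathrm{Val}(y)+\|x-y\|$. The same holds for each $\mathrm{Val}_k$.*
2. *The sequence $\mathrm{Val}_k(x)$ is non-decreasing, starts at $\mathrm{Val}_0(x)=x(F)$, and tends to $\mathrm{Val}(x)$.*
3. *We have $\mathrm{Val}_{k+1}(x)=\max_a\sum_o p(o\mid x,a)\,\mathrm{Val}_k(x_{a,o})$. The same holds with $\mathrm{Val}$ on both sides.*

*Proof.* (1) Each of these functions is a supremum of linear forms with coefficients in $[0,1]$.

(2) Since targets are absorbing, the events $\{q_k\in F\}$ increase to the event $\{\exists i,\ q_i\in F\}$. The suprema over $k$ and over $\pi$ commute.

(3) A strategy $\pi$ consists of a distribution $\alpha$ for the first action and a continuation strategy $\pi_{a,o}$ for each pair $(a,o)$. Conditioning on the first step gives
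$$
\sum_q x(q)\,\mathbb P_q^\pi(q_{k+1}\in F)
=\sum_a\alpha(a)\sum_o p(o\mid x,a)\sum_{q'}x_{a,o}(q')\,\mathbb P_{q'}^{\pi_{a,o}}(q_k\in F).
$$
Optimising over $\alpha$ and over each $\pi_{a,o}$ separately gives the first identity. Letting $k\to\infty$ gives the second. ∎

## 3. Posterior-deterministic POMDPs

**Definition 3.1** ([FGK+26]). A POMDP is *posterior-deterministic* if, for all $q,a,o$ with $T(o\mid q,a)>0$, only one state $q'$ satisfies $T(o,q'\mid q,a)>0$. This state is denoted by $\delta(q,a,o)$.

Making the targets absorbing as in Section 2 preserves this property. In a posterior-deterministic POMDP, the update takes the form
$$
x_{a,o}(q')=\sum_{q\,:\,\delta(q,a,o)=q'}x(q)\,\frac{T(o\mid q,a)}{p(o\mid x,a)} .
\tag{3.1}
$$
Thus the weight of a state may be rescaled, or merged with other weights, but it is never divided between several states. We use the definition only through (3.1).

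**Theorem 3.2.** *Given a posterior-deterministic POMDP $\mathcal P$, a target set $F$, a belief $b$ and a tolerance $\varepsilon>0$, with all numbers rational and written in binary, one can compute in exponential time a rational $v\in[0,1]$ such that*
$$
v\le\mathrm{Val}(b)\le v+\varepsilon .
$$
*In particular, given also a rational threshold $\theta$, the problem of distinguishing $\mathrm{Val}(b)\ge\theta+\varepsilon$ from $\mathrm{Val}(b)<\theta$ is in EXPTIME.*

This is the main theorem of [FGK+26], with EXPTIME in place of 3EXPTIME.

## 4. Description of the algorithm

Fix an input as in Theorem 3.2, with absorbing targets.

### 4.1. Rounding beliefs

We view $x\in\mathbb N^Q$ as a pile of $x(q)$ tokens on each state $q$. Under action $a$, we let $x$ move to $\lfloor x_{a,o}\rfloor$ with probability $p(o\mid x,a)$. This step loses $\|x_{a,o}-\lfloor x_{a,o}\rfloor\|<n$ tokens. By Lemma 2.1(1), each lost token costs at most one unit of value, so we need to control the total loss along a run. Two examples show what can happen.

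*Example 1: losses in a general POMDP.* Take two states and a single observation. One action moves half of the weight of the first state to the second, and another moves all weight to the first state. Starting from $(m,0)$ with $m\ge1$, repeating the first action eventually halves an odd pile and loses a token. The second action then gives $(m-1,0)$. In this way every token can be lost. This POMDP is not posterior-deterministic.

*Example 2: losses that come with information.* Take a state that never changes and has two possible values, with a sensor that reports it correctly with probability $2/3$. One step leads from $(50,50)$ to $(66,33)$ or $(33,66)$. A token is lost, but the sum of the square roots of the piles falls from about $14.14$ to about $13.87$.

In a posterior-deterministic POMDP, every step that can lose tokens comes with such a fall in expectation. To state this, let $\gamma$ be the smallest non-zero number of the form $|T(o\mid q,a)-T(o\mid q',a)|$, with $\gamma=1$ if there is none. Define
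$$
C=\frac{32\,n}{\gamma^2},
\qquad
\Phi(x)=C\sum_{q\in Q}\sqrt{x(q)} .
$$

**Lemma 4.1 (Rounding inequality).** *For every $x\in\mathbb N^Q$ and every action $a$,*
$$
\sum_o p(o\mid x,a)\Big(\big\|x_{a,o}-\lfloor x_{a,o}\rfloor\big\|+\Phi\big(\lfloor x_{a,o}\rfloor\big)\Big)\le\Phi(x).
$$

In words, the expected loss in one step is at most the expected decrease of $\Phi$. The proof is in Section 6.

### 4.2. The linear program

Put
$$
N=\left\lceil\frac{(C+1)\,n}{\varepsilon}\right\rceil^2,
\qquad
X=\{x\in\mathbb N^Q:\|x\|\le N\},
\qquad
x_0=\lfloor Nb\rfloor\in X .
$$
Updates preserve mass, so $\lfloor x_{a,o}\rfloor\in X$ whenever $x\in X$. The algorithm solves the following linear program, which has one variable $u(x)$ for each $x\in X$:
$$
\begin{aligned}
\text{minimise}\quad & u(x_0)\\
\text{subject to}\quad & u(x)\ge x(F) &&(x\in X),\\
& u(x)\ge\sum_o p(o\mid x,a)\,u\big(\lfloor x_{a,o}\rfloor\big) &&(x\in X,\ a\in A).
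\end{aligned}
\tag{4.1}
$$
It returns $v=u^*/N$, where $u^*$ is the optimum.

This is the usual linear program for the finite MDP of rounded weightings, in which the agent may stop at any time and collect the tokens on $F$ (see [Put94]). The proof does not rely on this interpretation.

## 5. Correctness and complexity of the algorithm

In this section we assume Lemma 4.1.

**Proposition 5.1.** *The program (4.1) has an optimal solution, and*
$$
0\le u^*\le\mathrm{Val}(x_0)\le u^*+\Phi(x_0).
$$

*Proof.* By Lemma 2.1, for all $x\in X$ and $a\in A$ we have $\mathrm{Val}(x)\ge x(F)$ and
$$
\mathrm{Val}(x)\ge\sum_o p(o\mid x,a)\,\mathrm{Val}(x_{a,o})\ge\sum_o p(o\mid x,a)\,\mathrm{Val}\big(\lfloor x_{a,o}\rfloor\big).
$$
So the restriction of $\mathrm{Val}$ to $X$ is feasible. All feasible solutions are non-negative. Hence an optimal solution $u$ exists, and $0\le u^*\le\mathrm{Val}(x_0)$.

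We show by induction on $k$ that $\mathrm{Val}_k\le u+\Phi$ on $X$. For $k=0$, we have $\mathrm{Val}_0(x)=x(F)\le u(x)$. For the induction step, fix $x\in X$ and an action $a$ attaining the maximum in Lemma 2.1(3). Writing $y_o=\lfloor x_{a,o}\rfloor$, we get
$$
\begin{aligned}
\mathrm{Val}_{k+1}(x)
&\le\sum_o p(o\mid x,a)\big(\mathrm{Val}_k(y_o)+\|x_{a,o}-y_o\|\big)
&&\text{by Lemma 2.1(3) and (1)}\\
&\le\sum_o p(o\mid x,a)\big(u(y_o)+\Phi(y_o)+\|x_{a,o}-y_o\|\big)
&&\text{by induction}\\
&\le u(x)+\Phi(x)
&&\text{by (4.1) and Lemma 4.1.}
\end{aligned}
$$
Taking $x=x_0$ and letting $k\to\infty$ gives the last inequality of the statement. ∎

*Proof of Theorem 3.2.* We have $x_0\le Nb$, $\|Nb-x_0\|\le n$ and $\Phi(x_0)\le Cn\sqrt N$. Proposition 5.1, Lemma 2.1(1) and the choice of $N$ give
$$
0\le u^*\le N\,\mathrm{Val}(b)\le\mathrm{Val}(x_0)+n\le u^*+(C+1)\,n\sqrt N\le u^*+\varepsilon N .
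$$
Dividing by $N$ yields $0\le v\le\mathrm{Val}(b)\le v+\varepsilon$, and in particular $v\le1$. If $\mathrm{Val}(b)\ge\theta+\varepsilon$ then $v\ge\theta$, and if $\mathrm{Val}(b)<\theta$ then $v<\theta$. So comparing $v$ with $\theta$ distinguishes the two cases.

For the running time, let $\ell$ be the bit size of the input. The transition probabilities have a common denominator $D\le2^{O(\ell)}$, and $\gamma\ge1/D$. Hence $N\le2^{O(\ell)}$ and $|X|\le(N+1)^n\le2^{O(\ell^2)}$. The program (4.1) has $|X|$ variables and $(|A|+1)|X|$ constraints. Each coefficient is a rational number computable in time polynomial in $\ell$ from the formulas of Section 2. By [Kha79], the program can be solved in time $2^{O(\ell^2)}$. ∎

## 6. Rounding losses in posterior-deterministic POMDPs

It remains to prove the rounding inequality.

*Proof of Lemma 4.1.* For $x=0$ both sides vanish, so assume $x\ne0$. Write $p(o)=p(o\mid x,a)$ and $t_q(o)=T(o\mid q,a)$. Both $p$ and $t_q$ are probability distributions on $O$, so expanding the square gives
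$$
\sum_{o\in O}\sqrt{p(o)\,t_q(o)}=1-h_q,
\qquad\text{where}\quad
h_q=\frac12\sum_{o\in O}\Big(\sqrt{p(o)}-\sqrt{t_q(o)}\Big)^2 .
\tag{6.1}
$$
(The number $h_q$ is the squared Hellinger distance between $p$ and $t_q$.)

By (3.1), each state $q$ contributes to at most one coordinate of $x_{a,o}$. Since the square root is increasing and subadditive, for every $o$ with $p(o)>0$ we have
$$
\Phi\big(\lfloor x_{a,o}\rfloor\big)\le\Phi(x_{a,o})\le C\sum_q\sqrt{x(q)\,\frac{t_q(o)}{p(o)}} .
$$
Multiplying by $p(o)$, summing over $o$ and using (6.1), we obtain
$$
\sum_o p(o)\,\Phi\big(\lfloor x_{a,o}\rfloor\big)\le\Phi(x)-\Delta,
\qquad\text{where}\quad
\Delta=C\sum_q\sqrt{x(q)}\,h_q\ \ge0 .
$$
It therefore suffices to show that rounding any $x_{a,o}$ loses at most $\Delta$. Let $S=\{q:x(q)>0\}$.

*Case 1: the distributions $t_q$ for $q\in S$ are all equal.* They are then equal to their weighted average $p$. By (3.1), each coordinate of $x_{a,o}$ is a sum of coordinates of $x$, hence an integer. Rounding loses nothing.

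*Case 2: they are not all equal.* Then $|t_q(o')-t_{q'}(o')|\ge\gamma$ for some $q,q'\in S$ and $o'\in O$. One of these two states, say $q$, satisfies $|p(o')-t_q(o')|\ge\gamma/2$. Therefore
$$
\Big|\sqrt{p(o')}-\sqrt{t_q(o')}\Big|=\frac{|p(o')-t_q(o')|}{\sqrt{p(o')}+\sqrt{t_q(o')}}\ge\frac\gamma4 ,
$$
and so $h_q\ge\gamma^2/32$. Since $x(q)$ is a positive integer, $\Delta\ge C\gamma^2/32=n$. Rounding down $n$ coordinates loses less than $n$. ∎

## 7. Conclusion

The reachability value of a posterior-deterministic POMDP can be approximated by rounding beliefs down to a uniform grid and solving one linear program of exponential size. The reason is that an update never divides the weight of a state. This keeps uninformative steps on the grid, and lets a square-root potential pay for all other steps.

We have treated only reachability, and have not addressed lower bounds. It would be interesting to know whether the rounding inequality also simplifies the analysis of parity objectives in [BR26].
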